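# Truthful Mean Estimation, One Threshold at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When samples are held by strategic agents, a statistician who wants honest reports is led to generalized medians. Caragiannis, Procaccia, and Shah (2016) determined the exact worst-case limiting mean squared error of these estimators on $[0,1]$, and deduced that the best achievable value is $1/16$. We give a short, self-contained proof of their theorem. We write the limiting error as a supremum over thresholds, and exchange it with the supremum over distributions. What remains at each threshold is Markov's inequality and its tightness. The argument covers every limiting placement of the phantoms, and never has to compute the estimate on a worst-case distribution.

## 1. Introduction

Averaging is the usual way to estimate the mean of a population, but it invites exaggeration from anyone who cares about the result. Suppose a town polls some of its residents on the share of the budget that should go to parks. A resident who expects the average to fall short of her ideal gains by overstating it. She gains nothing if the town takes the median of the answers, even after adding some fixed "phantom" answers to the pool (Moulin, 1980).

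The phantoms can then be chosen for accuracy. The main theorem of Caragiannis et al. (2016) says that if their cumulative distribution tends to $G$, the worst-case limiting mean squared error is the square of

$$R(G)=\sup_{t\in[0,1]}\max\Big(t\,(1-G(t)),\ (1-t)\,G(t)\Big).$$

Their proof works at the point to which the estimate converges. This point moves with the distribution, and may sit at a jump of $G$ or next to a flat piece, so most of the effort goes into controlling it. Yet the formula does not mention this point, and treats each $t$ separately. This suggests a question:

> *Can the worst-case error be computed one threshold at a time?*

### 1.1. Our Results

We answer the question in the affirmative, and obtain a new proof of the full theorem (Theorem 3.3 below). To a distribution $D$ with CDF $F$ and mean $\mu$, and a threshold $t$, we attach the number

$$e(D,t)=\operatorname{sgn}\big(1-F(t)-G(t)\big)\cdot(t-\mu).$$

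Its supremum over $t$ is the limiting error on $D$. Its supremum over $D$ is the term of $R(G)$ indexed by $t$. The theorem follows because suprema commute. The only tools are the weak law of large numbers and Markov's inequality.

### 1.2. Related Work

The closest work is the proof of Caragiannis et al. (2016, Theorem 4.5), which is the only earlier proof we know of the formula for general $G$. Its upper bound applies Markov's inequality at the limiting estimate, using left-continuous versions of $F$ and $G$. Its lower bound builds two sequences of four-part distributions. Each sequence needs a preliminary relocation of the threshold in degenerate cases, a tolerance tuned to the local behavior of $G$, and a two-sided bound on the resulting estimate. We keep three ideas from that proof: convergence to the point where $F+G$ crosses $1$, the use of Markov's inequality, and the nearly two-point shape of bad distributions. Our contribution is the quantity $e(D,t)$ and the exchange of suprema, which make the other steps unnecessary.

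Viewing a generalized median as a collection of yes/no votes, one per threshold, is standard in social choice (Barberà et al., 1993). Jennings et al. (2024) develop this view through "grading curves", which play the role of $G$. Their preprint also extends the worst-case optimality of uniform phantoms to other norms and to weighted voters.

The uniform case $G(t)=t$ has received the most attention. Here the limiting estimate is a Sugeno integral, and the fact that it lies within $1/4$ of the mean goes back to Sugeno (1974). Renault and Trannoy (2011) bound the same quantity in their study of average voting. For finitely many agents, Caragiannis et al. (2022) show that uniform phantoms stay within $1/4$ of the average report, and that this is optimal. Freeman and Schmidt-Kraepelin (2024) prove related bounds for budget aggregation. We use none of these results.

## 2. Model and Truthful Estimators

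There are $n\ge2$ agents, whose values $x_1,\dots,x_n$ are drawn independently from a distribution $D$ on $[0,1]$ with mean $\mu(D)$. The mean squared error of an estimator $g$ is

$$\mathrm{MSE}(g,D)=\mathbb E\big[(g(x_1,\dots,x_n)-\mu(D))^2\big].$$

**Definition 2.1.** *The generalized median with phantoms $\alpha_1,\dots,\alpha_{n-1}\in[0,1]$ returns the $n$-th smallest of the $2n-1$ numbers $x_1,\dots,x_n,\alpha_1,\dots,\alpha_{n-1}$.*

Allowing phantoms outside $[0,1]$ would add nothing, since moving them to the nearest endpoint preserves the output. For agents with single-peaked preferences, generalized medians are exactly the truthful, anonymous estimators whose output lies between the smallest and largest reports (Moulin, 1980; Caragiannis et al., 2016). This fact motivates the definition but plays no part in the proof.

## 3. Distributions with Bounded Support

We follow the terminology of Caragiannis et al. (2016).

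**Definition 3.1.** *For each $n\ge 2$, let $g_n$ be a generalized median of $n$ samples, and let $G_n(t)$ be the fraction of its phantoms that are at most $t$. The sequence $\{g_n\}$ is congruent, with limiting empirical CDF (ECDF) $G$, if $G_n(t)\to G(t)$ for every $t\in[0,1]$.*

Thus $G:[0,1]\to[0,1]$ is nondecreasing and $G(1)=1$. The *maximum limiting mean squared error* on a family $\mathcal D$ of distributions is

$$\mathrm{MLMSE}(\{g_n\},\mathcal D)=\sup_{D\in\mathcal D}\ \lim_{n\to\infty}\mathrm{MSE}(g_n,D).$$

Let $\mathcal D^{\mathrm{inc}}$ be the family of distributions on $[0,1]$ whose CDF is strictly increasing there. Before stating the theorem, we illustrate how a single threshold certifies an error.

**Example 3.2.** The sample median has $G=1/2$ on $[0,1)$. Fix $t\in(0,1)$. Put slightly less than half of the mass near $0$, and the rest just above $t$. A majority of a large sample then exceeds $t$, and so does the estimate, while the mean is about $t/2$. We learn that the error can be at least about $t/2=t\,(1-G(t))$ without asking where the estimate lands.

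**Theorem 3.3** (Caragiannis et al., 2016). *Let $\{g_n\}$ be a congruent sequence of generalized medians with limiting ECDF $G$. Then $\lim_n\mathrm{MSE}(g_n,D)$ exists for every $D\in\mathcal D^{\mathrm{inc}}$, and*

$$\mathrm{MLMSE}(\{g_n\},\mathcal D^{\mathrm{inc}})=R(G)^2,$$

*where $R(G)=\sup_{t\in[0,1]}r(t)$ and $r(t)=\max\big(t\,(1-G(t)),\,(1-t)\,G(t)\big)$. Moreover, $R(G)\ge1/4$, and the optimal MLMSE is $1/16$.*

In particular, a sequence is optimal exactly when $1-\frac1{4t}\le G(t)\le\frac1{4(1-t)}$ for all $t\in(0,1)$. The sample median has $R(G)=1/2$, so its MLMSE is four times the optimum.

*Proof of Theorem 3.3.* For $D\in\mathcal D^{\mathrm{inc}}$ with CDF $F$ and mean $\mu$, and for $t\in(0,1)$, let

$$e(D,t)=\begin{cases}t-\mu&\text{if }F(t)+G(t)<1,\\ \mu-t&\text{if }F(t)+G(t)>1,\\ 0&\text{otherwise.}\end{cases}$$

We maximize $e$ first over $t$ alone, then over $D$ alone, and finally over both.

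**Step 1: For fixed $D$, we have $\lim_n\sqrt{\mathrm{MSE}(g_n,D)}=\sup_t e(D,t)$.**

Since $F+G$ is strictly increasing, there is a point $z\in[0,1]$ such that $F+G<1$ on $[0,z)$ and $F+G>1$ on $(z,1]$.

The output of $g_n$ is at most $t$ exactly when at least $n$ of the samples and phantoms are at most $t$. By the law of large numbers, this count divided by $n$ tends to $F(t)+G(t)$ in probability. Hence $\Pr[g_n\le t]$ tends to $0$ for $t<z$, and to $1$ for $t>z$. So $g_n\to z$ in probability, and since $g_n$ is bounded, $\mathrm{MSE}(g_n,D)\to(z-\mu)^2$.

Now $e(D,t)$ equals $t-\mu$ for $t<z$, equals $\mu-t$ for $t>z$, and is at most $|z-\mu|$ for $t=z$. So it never exceeds $|z-\mu|$. It tends to $|z-\mu|$ as $t\uparrow z$ if $z\ge\mu$, and as $t\downarrow z$ if $z<\mu$. These limits can be taken within $(0,1)$ because $0<\mu<1$.

**Step 2: For fixed $t$, we have $\sup_D e(D,t)=r(t)$.**

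Let $X\sim D$ and $p=F(t)$. Markov's inequality for $X$ and for $1-X$ gives $\mu\ge t(1-p)$ and $1-\mu\ge(1-t)p$, that is,

$$t-\mu\le tp\qquad\text{and}\qquad\mu-t\le(1-t)(1-p).$$

Using the first bound when $p<1-G(t)$ and the second when $p>1-G(t)$, we get $e(D,t)\le r(t)$.

To see that this is tight, take any $p,\theta\in(0,1)$. Let $V$ have mean $\theta$ and a positive density on $(0,1)$, say $V\sim\mathrm{Beta}(\theta,1-\theta)$. Toss an independent coin, and let $X$ be $tV$ with probability $p$ and $t+(1-t)V$ otherwise. The distribution of $X$ has a positive density, satisfies $F(t)=p$, and has

$$t-\mu=(1-\theta)\,tp-\theta\,(1-t)(1-p).$$

As $p\uparrow1-G(t)$ and $\theta\to0$, the value $e(D,t)$ tends to $t\,(1-G(t))$. As $p\downarrow1-G(t)$ and $\theta\to1$, it tends to $(1-t)\,G(t)$. Each of these limits can be taken with $p\in(0,1)$ whenever its value is positive, and the larger value, $r(t)$, is positive.

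**Step 3: Exchanging the suprema.** By Steps 1 and 2,

$$\sqrt{\mathrm{MLMSE}(\{g_n\},\mathcal D^{\mathrm{inc}})}=\sup_D\,\sup_t\,e(D,t)=\sup_t\,\sup_D\,e(D,t)=\sup_{0<t<1}r(t).$$

This equals $R(G)$, as the endpoints contribute nothing: $r(1)=0$, and $r(t)\ge(1-t)\,G(0)=(1-t)\,r(0)$ for all $t$.

Finally, $R(G)\ge r(1/2)=\frac12\max\big(1-G(1/2),\,G(1/2)\big)\ge1/4$. Phantoms at $1/n,\dots,(n-1)/n$ give $G(t)=t$, and hence $R(G)=\max_t t(1-t)=1/4$. ■

## 4. Discussion

The proof also takes care of two fine points in the original argument. First, that argument uses right-continuity of $G$, which a congruent sequence need not provide: placing every phantom at $1/2+1/n$ makes $G$ the indicator of $(1/2,1]$. We assume no continuity of $G$. Second, Caragiannis et al. describe their family both by strictly increasing CDFs and by positive densities. The latter class is smaller, and excludes their worst-case distributions, which have atoms. The distributions constructed in Step 2 have positive densities, so the theorem holds under either reading.

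Squared loss enters only through the convergence $g_n\to z$. For any continuous nondecreasing function $\ell$ on $[0,1]$, the same proof shows that the worst-case limit of $\mathbb E[\ell(|g_n-\mu|)]$ is $\ell(R(G))$.

Strict monotonicity of $F$, on the other hand, cannot simply be dropped, because the limit defining MLMSE may then fail to exist. Let $D$ be Bernoulli with mean $1/3$. Put $n/3+(-1)^n n^{2/3}+O(1)$ phantoms at $0$ and the rest at $1$. This sequence is congruent. By Chebyshev's inequality, its output tends in probability to $0$ along even $n$ and to $1$ along odd $n$, so its mean squared error has the two limit points $1/9$ and $4/9$.
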